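# Spiking Threshold and the Primacy/Recency Ratio in Serial Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Grossberg and Pepe on primacy and recency in the bare field of a serial learning network. For single-peaked input pulses, recency dominates at zero spiking threshold. For pulses that are nonincreasing when sampling begins, primacy takes over at a unique threshold. For rectangular pulses, the primacy/recency ratio rises to a single maximum and then falls. The proof uses one change of variable and elementary convexity. An example shows that the last two conclusions do not extend to all single-peaked pulses.

**KEY WORDS:** Serial learning; spiking thresholds; primacy vs. recency; bowing; response interference; neural networks; convexity.

## 1. INTRODUCTION

This paper concerns the effect of the spiking threshold $\Gamma$ on how well a neural network learns the two ends of a list. Grossberg⁽¹⁾ analyzed the case $\Gamma=0$. Grossberg and Pepe⁽²,³⁾ then let $\Gamma$ vary, and found that the end of the list is favored at low thresholds and the beginning at high ones. Their main result, Theorem 4 of Ref. 3, describes this reversal. We reprove all three of its parts.

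The proof in Ref. 3 is the only earlier one known to us. It starts from nineteen case formulas for the associational strengths, locates the reversal in five steps, and treats rectangular pulses in eight further steps with two comparison functions. Here the substitution $u=e^{-\alpha t}$ replaces the case formulas by three integrals, which need not be evaluated. The eight steps are replaced by a direct check that every critical point of the primacy/recency ratio is a strict maximum. This also avoids one step of the earlier argument that does not hold as stated (see the Remark in Section 5).

Two ideas are retained from Ref. 3: the splitting of the strengths into correct, backward, and forward parts $f,g,h$, and the use of the concavity of $(h-g)'$ to locate the reversal. Showing that a quotient turns only once by examining its critical points is a classical device.⁽⁴⁾ Pinelis⁽⁵⁾ and Kwong⁽⁶⁾ develop it into l'Hospital-type monotonicity rules, and the expression $D\psi$ in Section 5 is an auxiliary function of the kind used there. No result from any of these sources is assumed.

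The main proof occupies Sections 3 and 5. Bowing follows as a corollary. Section 6 refutes the suggestion, made in Ref. 3 on numerical evidence, that the whole theorem might hold for every single-peaked pulse.

## 2. THE NETWORK AND ITS INPUTS

A list of $L$ items is presented once, at intervals of length $\tau$, to a network with $n\ge L\ge3$ states. In the *bare field*, the stimulus traces $x_i$, associational strengths $z_{jk}$, and relative strengths $y_{jk}$, $j\ne k$, obey

$$\dot x_i(t)=-\alpha x_i(t)+I_i(t),\qquad \dot z_{jk}(t)=\delta\,[x_j(t-\tau)-\Gamma]^+x_k(t),\qquad y_{jk}=z_{jk}\Big/\sum_{m\ne j}z_{jm}. \tag{1}$$

Here $\alpha,\delta>0$, $\Gamma\ge0$, and $[\xi]^+=\max(\xi,0)$. The inputs are $I_i(t)=J(t-(i-1)\tau)$ for $i\le L$, and $I_i=0$ for $i>L$. As in Ref. 3, associations do not decay, and:

(a) all $x_i$ vanish for $t\le0$, and all $z_{jk}(0)=\epsilon>0$;

(b) $J$ is positive on $(0,\lambda)$, where $\lambda<\tau$, and vanishes outside $[0,\lambda]$;

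(c) on $[0,\lambda]$, $J$ is continuous and single-peaked, that is, nondecreasing and then nonincreasing.

Jumps at $0$ and $\lambda$ are allowed, so that rectangular pulses are included.

Write $x=x_1$ and $\bar\Gamma=\max x$. Nothing is learned if $\Gamma\ge\bar\Gamma$. For smaller $\Gamma$, sampling begins at $T_1(\Gamma)=\inf\{t:x(t)>\Gamma\}$. Ref. 3 assumes $\Gamma<x(\lambda)$, and we call such thresholds *admissible*.

Dividing $J$, $x_i$, and $\Gamma$ by a positive constant, and multiplying $\delta$ by its square, leaves every $z_{jk}$ unchanged. We may therefore assume that $\int_0^\lambda e^{\alpha v}J(v)\,dv=1$.

## 3. COMPUTATION OF ASYMPTOTIC ASSOCIATIONAL STRENGTHS

Let $q=e^{-\alpha\tau}$ and $r=e^{-\alpha\lambda}$, so that $0<q<r<1$. With $u=e^{-\alpha t}$, put

$$a(u)=\int_0^t e^{\alpha v}J(v)\,dv,\qquad X(u)=x(t)=u\,a(u).$$

The function $a$ is continuous and nonincreasing. It equals $1$ for $u\le r$, is positive for $u<1$, and vanishes for $u\ge1$. In particular, $X(u)=u$ on $[0,r]$, and $x(\lambda)=r$. For $m\ge1$, define

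$$f(\Gamma)=\int_0^1[X-\Gamma]^+a\,du,\qquad G(\Gamma)=\int_0^1[X-\Gamma]^+du,\qquad H_m(\Gamma)=\int_0^1[q^mu-\Gamma]^+a\,du. \tag{2}$$

**Proposition 1.** Let $K=(n-1)\epsilon\alpha/\delta$. Under conditions (a)–(c), for $1\le j\le L-1$,

$$y_{j,j+1}(\infty)=\frac{K/(n-1)+f}{S_j},\qquad S_j=K+f+G\sum_{m=2}^{j}q^m+\sum_{m=1}^{L-1-j}H_m. \tag{3}$$

*Proof.* If $k>L$, then $z_{jk}=\epsilon$. If $k\le L$, then $x_k(t)=x(t-(k-1)\tau)$, and (1) gives

$$z_{jk}(\infty)=\epsilon+\frac\delta\alpha\int_0^1[X(u)-\Gamma]^+X(q^{j-k+1}u)\,\frac{du}u .$$

For $k=j+1$ the integral is $f$. For $k<j$ it is $q^{j-k+1}G$, because $q^{j-k+1}u<r$. For $k=j+1+m$, replacing $u$ by $q^mu$ turns it into $H_m$. Now sum over $k$. ∎

We also need the first derivatives in (2). Since

$$X'(u)=-e^{\alpha t}\dot x(t)/\alpha,\qquad d(e^{\alpha t}\dot x)=e^{\alpha t}\,dJ$$

(the second identity in the Stieltjes sense), **$X$ is concave where $J$ is nonincreasing and convex where $J$ is nondecreasing.** By (c), $X$ is concave and then convex on $[0,1]$. It is positive inside this interval and zero at both ends, so it rises to its maximum and, on leaving it, falls strictly.

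Thus for $0\le\Gamma<r$ the set $\{X>\Gamma\}$ is an interval $(\Gamma,s)$, where $s=s(\Gamma)=e^{-\alpha T_1(\Gamma)}$ is the inverse function of the falling branch of $X$. Differentiating (2) on this range gives

$$f'=-\int_\Gamma^s a\,du,\qquad G'=\Gamma-s,\qquad H_m'=-\int_{\Gamma/q^m}^\infty a\,du. \tag{4}$$

## 4. PRIMACY VS. RECENCY, AND BOWING

The asymptotic primacy/recency ratio is $Q(\Gamma)=y_{12}(\infty)/y_{L-1,L}(\infty)$. By (3),

$$Q=\frac{K+f+g}{K+f+h},\qquad\text{where}\quad g=cG,\quad c=\sum_{m=2}^{L-1}q^m,\quad h=\sum_{m=1}^{L-2}H_m. \tag{5}$$

Here $g$ is the backward interference at the end of the list, and $h$ is the forward interference at its beginning. For $\Gamma\ge\bar\Gamma$, trivially $Q=1$.

The theorem refers to the three input classes of Ref. 3.

- $\mathcal J^{(1)}$ consists of all pulses satisfying (b) and (c).
- $\mathcal J^{(2)}$ consists of those that are nonincreasing on $[0,T_1(\Gamma)]$ for every admissible $\Gamma$. This is the condition $dJ(T_1)/dt\le0$ of Ref. 3, imposed throughout the admissible range and stated without requiring differentiability.
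- $\mathcal J^{(3)}\subset\mathcal J^{(2)}$ consists of the rectangular pulses.

**Theorem 1** (*Asymptotic Primacy vs. Recency*; Grossberg and Pepe⁽³⁾). Assume (a)–(c).

(I) If $J\in\mathcal J^{(1)}$, then $Q(0)<1$.

(II) If $J\in\mathcal J^{(2)}$, then $Q=1$ at exactly one $\Gamma_0\in[0,\bar\Gamma)$. This threshold is admissible, $Q<1$ on $[0,\Gamma_0)$, and $Q>1$ on $(\Gamma_0,\bar\Gamma)$.

(III) If $J\in\mathcal J^{(3)}$, there is a $\Gamma_1\in(\Gamma_0,\bar\Gamma)$ such that $Q'>0$ on $[0,\Gamma_1)$ and $Q'<0$ on $(\Gamma_1,\bar\Gamma)$.

In words, an overaroused network favors the end of the list. Raising the threshold transfers the advantage to the beginning, and that advantage fades as learning ceases.

**Corollary 1** (*Bowing and Skewing*). Assume (a)–(c) and $\Gamma<\bar\Gamma$. Let $M(\Gamma)$ be the largest $j$ that minimizes $y_{j,j+1}(\infty)$. This strength is nonincreasing in $j$ up to $M(\Gamma)$ and increasing afterwards. Also, $M(0)=\lfloor L/2\rfloor$, and $M(\Gamma)=L-1$ for $\Gamma\ge q$. If $J\in\mathcal J^{(2)}$, then $M$ is nondecreasing in $\Gamma$.

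For pulses in $\mathcal J^{(2)}$, the hardest association thus moves from the middle of the list to its end as the threshold rises.

## 5. PROOFS OF THE THRESHOLD EFFECTS

Put $U=h-g$. By (5), $U$ has the sign of $1-Q$.

*Proof of (I).* By (2), $H_m(0)=q^mG(0)$. Hence $g(0)=q\,h(0)<h(0)$. ∎

*Proof of (II).* On $[q,\bar\Gamma)$ we have $h=0<g$, so $U<0$. On $[0,q]$, (4) gives

$$U'=c\,(s-\Gamma)-\sum_{m=1}^{L-2}\int_{\Gamma/q^m}^\infty a\,du .$$

Since $J\in\mathcal J^{(2)}$, the function $s$ is the inverse of a decreasing concave function, and so is concave. Each integral is convex in $\Gamma$, because $a$ is nonincreasing. Thus $U'$ is concave.

Moreover, $U'(q)=c(s(q)-q)>0$. So $U'$ vanishes at most once on $[0,q]$, and can change sign only from negative to positive. As $U(0)>0>U(q)$, it follows that $U$ falls strictly and then rises to a negative value. It therefore has exactly one zero. ∎

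If $dJ(T_1)/dt\le0$ is known only for thresholds in some range $[\Gamma_*,r)$, the same argument shows that $U$ has at most one zero in that range.

*Proof of (III).* For a rectangular pulse, $a(u)=\beta[1/u-1]^+$ for $u\ge r$, where $\beta=r/(1-r)$. Hence $a$ is convex on $[r,\infty)$, $\bar\Gamma=r$, and $s=1-\Gamma/\beta$. By (4), the functions $f,g,h$ are twice continuously differentiable on $[0,r]$, they vanish at $r$ together with their first derivatives, and

$$f''=\frac1{1-\Gamma/\beta},\qquad g''=\frac cr,\qquad h''=\sum_{m=1}^{L-2}q^{-m}a(\Gamma/q^m). \tag{6}$$

Note that $f''$ is increasing, convex, and at least $1$, while $h''$ is nonincreasing.

Suppose that $Q'(p)=0$ for some $p\in[0,r)$. We claim that $Q''(p)<0$. Let $\kappa=Q(p)$, and put

$$E=(\kappa-Q)(K+f+h)=(\kappa-1)(K+f)+\kappa h-g .$$

Then

$$E(p)=E'(p)=0,\qquad E'(r)=0,\qquad E(r)=(\kappa-1)K, \tag{7}$$

and the claim is that $E''(p)>0$.

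*Case 1: $\kappa\le1$.* Since $Q>1$ on $[q,r)$, we have $p<q$, and so $h''(p)>0=h''(r)$. By (6), $E''$ is nonincreasing and nonconstant on $[p,r]$. By (7), its integral over this interval is zero. Hence $E''(p)>0$.

*Case 2: $\kappa>1$ and $p\ge qr$.* On $[p,r]$, only the term $m=1$ of $h''$ survives, because $qr>q^2$. This term is convex, because $\Gamma/q\ge r$. Thus $E''$ is convex on $[p,r]$.

If $E''(p)\le0$, then $E''$ is nonpositive on an initial part of $[p,r]$ and positive on the rest. Since $E'$ vanishes at both ends, $E'\le0$ throughout. Then $E(r)\le E(p)=0$, contrary to (7).

*Case 3: $\kappa>1$ and $p<qr$.* For any function $\psi$ with $\psi'(r)=0$, write

$$D\psi=(r-p)\psi''(p)+\psi'(p)=\int_p^r[\psi''(p)-\psi''(\Gamma)]\,d\Gamma .$$

The second expression shows that $Dg=0$ and that every $DH_m\ge0$. Let $b=\int_r^1a\,du$. Since $a$ lies below its chord on $[r,1]$, we have $0<b\le(1-r)/2$. The first expression, together with (4), (6), and $p/q<r$, now gives

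$$Dh\ge DH_1=\frac{r-p}q-\Big(r-\frac pq+b\Big)=\frac rq-r-b>1-r-b\ge b,$$

$$Df\ge(r-p)-\int_p^1a\,du=-b .$$

Therefore $(r-p)E''(p)=DE\ge\kappa b-(\kappa-1)b=b>0$. This proves the claim.

Every critical point of $Q$ in $[0,r)$ is thus a strict local maximum. There is at most one, since a local minimum would lie between any two. Because $Q(0)<1=Q(r)<Q(q)$, the function $Q$ does attain its maximum at an interior point $\Gamma_1$. Then $Q'$ is positive before $\Gamma_1$ and negative after it. Finally, $\Gamma_1>\Gamma_0$ because $Q(\Gamma_1)>1$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* By (3),

$$S_{j+1}-S_j=q^{j+1}G-H_{L-1-j},\qquad 1\le j\le L-2 .$$

Since $G>0$ and $H_m$ is nonincreasing in $m$, these differences decrease strictly in $j$. This gives the bowed shape, and shows that $M-1$ is the number of nonnegative differences. The two stated values of $M$ follow from $H_m(0)=q^mG(0)$ and from $H_m=0$ for $\Gamma\ge q$.

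If $J\in\mathcal J^{(2)}$, the concavity argument for (II) applies to $H_{L-1-j}-q^{j+1}G$ in place of $U$. Once this function is nonpositive, it remains so as $\Gamma$ increases. Hence $M$ is nondecreasing. ∎

**Remark.** Step 2 of the proof of (III) in Ref. 3 asserts that the derivative of $W=(f''+g'')/(f''+h'')$ changes sign at most once. This can fail. Take $L=4$, with $q$ close to $1$. By (6), $h''$ is constant and less than $g''$ on each of $[q^2,qr]$ and $[q,r]$, so $W$ decreases strictly on both. Yet $W$ is close to $3/2$ on the first interval and close to $3$ on the second, so it rises in between. Case 3 covers the whole range $p<qr$ without any monotonicity of $W$.

## 6. A PARAMETRIC COUNTEREXAMPLE

A pulse that ends in a small, sharp spike can make primacy and recency alternate.

**Proposition 2.** For $L=3$, there are parameters and a pulse in $\mathcal J^{(1)}$, continuous on the whole line, for which $Q-1$ changes sign at least three times on the admissible range. In this example the conclusions of (II) and (III) fail, and the list position $M(\Gamma)$ is not monotone.

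*Proof.* Let $r=10^{-2}$, $\eta=10^{-3}$, and $\theta=(1-\eta)/(1-r)$. First consider the limiting case in which $q=r$ and

$$a(u)=1\quad(u\le r),\qquad a(u)=\theta r(1/u-1)\quad(r<u\le1).$$

This corresponds to a rectangular pulse followed by an impulse at time $\lambda$ that supplies the fraction $\eta$ of the normalizing integral. At $\Gamma=r(1-w)$, with $0<w<1-r$, (2) and (5) give

$$g=\frac{r^3}2\Big(rw^2+\frac{([w-\eta]^+)^2}\theta\Big),\qquad \frac{\theta r^2w^3}6\le h\le\frac{\theta r^2w^3}{6(1-w)} .$$

Hence $h/g<1/3$ at $w=2\eta$, and $h/g>3$ at $w=\eta$.

Now approximate this input by normalized continuous pulses that rise quickly from zero to a nearly constant, slowly increasing level, and end in a narrow spike that returns to zero at $\lambda$. These lie in $\mathcal J^{(1)}$. Let $\tau$ decrease to $\lambda$ at the same time. The functions $a$ are bounded by $1$ and converge almost everywhere, so both strict inequalities persist in a sufficiently close approximation.

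For such an approximation, $Q-1$ has the signs $-,+,-,+$ at the admissible thresholds

$$0<r(1-2\eta)<r(1-\eta)<q .$$

Since $L=3$, the corresponding values of $M$ are $1,2,1,2$. ∎
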